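# Worst-Case Overshoot of Adaptive Regulation with Non-Observable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the overshoot of adaptive exponential regulation grows with the number $l$ of unknown parameters. The plants are smooth, linearly parameterized and noise-free, and every parameter value admits a feedback with a Lyapunov function between $|x|^2$ and $\chi|x|^2$. Over this class, the best worst-case overshoot of deterministic causal controllers is exactly $\chi^{(l+1)/2}$, and the Batch Least-Squares Identifier (BaLSI) approaches it. For quadratic Lyapunov functions in a fixed state dimension $n\ge4$, the BaLSI can still suffer this overshoot, but a different choice among the least-squares minimizers achieves $\exp\big(O(l^{1-2/(n-1)}(\ln l)^{2/(n-1)})\big)$. This is optimal up to the logarithmic factor if the nominal design may depend discontinuously on the parameter. With smooth dependence and $n\ge7$, we prove the lower bound $\exp(c\,l^{1-2/(n-4)})$.

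## 1. Introduction

An adaptive controller may let the state grow considerably before regulating it. Limitations of this kind have mainly been studied in discrete time. Xie and Guo [13] determined how much uncertainty feedback can handle. Chen and Hazan [4] showed that controlling an unknown linear system has a cost exponential in its dimension. Ho [7] found the optimal worst-case peak for a scalar plant with disturbances.

In continuous time, Karafyllis and Krstic [11] obtained transient estimates for general nonlinear plants from a regulation-triggered identifier, assuming parameter observability. Karafyllis, Kontorinaki and Krstic [10] removed that assumption by introducing the BaLSI. Related approaches include supervisory control [6], adaptive laws with $KL$ guarantees [9], and consistent model chasing [8], which limits the movement of the estimate by chasing nested convex sets [3].

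As in [10], we consider systems

$$\dot x=f(x,u)+g(x,u)\theta,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ \theta\in\Theta\subseteq\mathbb R^l. \tag{1.1}$$

Here $f,g$ are smooth, $f(0,0)=0$, $g(0,0)=0$, and $\theta$ is constant and unknown. Suppose that for each known $\theta$ a Lyapunov function between $|x|^2$ and $\chi|x|^2$ certifies the decay rate $\sigma$. Theorem 4.3 of [10] then gives $|x(t)|\le Me^{-\sigma t}|x(0)|$ for the adaptive loop. The rate is the nominal one, but the constant $M$ in the proof exceeds $\chi^l$, against $\sqrt\chi$ for a known parameter. We determine how far this constant can be reduced.

(i) For general Lyapunov functions the optimal constant is $\chi^{(l+1)/2}$. The lower bound needs only three states and one input, and it applies to controllers tailored to the plant.

(ii) For quadratic Lyapunov functions and fixed $n$, the constant can be made subexponential in $l$ by changing only which least-squares minimizer is selected. It is polynomial in $l$ for $n=2$, and at most $\exp(l^{1-2/(n-1)+o(1)})$ for $n\ge4$.

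(iii) The exponent $1-2/(n-1)$ is optimal when the nominal design may be discontinuous in $\theta$. Under all the assumptions of [10] and for $n\ge7$, the optimal exponent lies between $1-2/(n-4)$ and $1-2/(n-1)$.

We know of no earlier lower bound in terms of $l$ for this class, and of no earlier subexponential upper bound under these assumptions.

The difficulty in (ii) is that the Lyapunov matrices compatible with the data form a non-convex set, so convex body chasing does not apply. We use a minimum of Lyapunov functions, as is customary for switched systems [12], with offsets that anticipate the elimination of models. The volume estimate in Claim 2 adapts the parallel-body idea of Dudley [5]. Raising the offsets resembles the auction algorithm [2], and rebuilding them level by level resembles the method of Bentley and Saxe [1].

Section 2 gives the assumptions, Section 3 the controller and Section 4 the results. Section 5 contains an example in which the selection rule of [10] has exponential overshoot. Proofs are in Section 6 and open questions in Section 7.

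**Notation.** A prime denotes transposition, $|\cdot|$ is the Euclidean or induced norm, and "smooth" means $C^\infty$. We fix $\sigma>0$ and $\chi>1$. The letters $c,C$ denote positive constants that depend only on $n$ and $\chi$. The set of symmetric $n\times n$ matrices with spectrum in $[1,\chi]$ is $\mathcal P$. For $Q\in\mathcal P$ and $x\ne0$ we put $h_Q(x)=\frac12\ln(x'Qx)$.

## 2. Problem Formulation and Assumptions

A *plant* is a system (1.1) together with a nominal feedback $k$ and a function $V$ satisfying the first of the following assumptions.

**(A1)** *For each $\theta\in\Theta$, the map $k(\theta,\cdot)$ is smooth with $k(\theta,0)=0$, the function $V(\theta,\cdot)$ is $C^1$, and for all $x$*

$$|x|^2\le V(\theta,x)\le\chi|x|^2,$$
$$\nabla V(\theta,x)\big(f(x,k(\theta,x))+g(x,k(\theta,x))\theta\big)\le-2\sigma V(\theta,x). \tag{2.1}$$

**(A2)** *$V(\theta,x)=x'P(\theta)x$ with $P(\theta)\in\mathcal P$.*

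**(A3)** *$\Theta$ is closed and convex, $k$ is smooth in $(\theta,x)$, and $V$ is continuous in $(\theta,x)$.*

Assumptions (A1) and (A3) imply the hypotheses of Theorem 4.3 in [10].

A *causal controller* assigns to every $(\theta,x_0)$ a measurable, locally bounded input for which the solution with $x(0)=x_0$ exists on $[0,\infty)$. It is subject to one condition: if the input assigned to $(\theta,x_0)$ produces the same trajectory on $[0,t]$ under $\theta$ and under $\vartheta$, then the inputs assigned to $(\theta,x_0)$ and $(\vartheta,x_0)$ agree almost everywhere on $[0,t]$. This covers every deterministic state feedback, with arbitrary memory, whose closed-loop solutions are unique and global.

The *overshoot* and the *peak* of a controller are

$$\sup\frac{e^{\sigma t}|x(t)|}{|x_0|}\qquad\text{and}\qquad\sup\frac{|x(t)|}{|x_0|},$$

with suprema over $\theta\in\Theta$, $x_0\neq0$ and $t\ge0$. We bound the overshoot from above. In Section 4 the lower bounds concern the peak, which is never larger.

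## 3. Selection Rules for the Regulation-Triggered Controller

We keep the events of [10]. Fix $T,A>0$ and let $\tau_0=0$. On $[\tau_i,\tau_{i+1})$ the input is $u=k(\hat\theta(\tau_i),x)$. The time $\tau_{i+1}$ is the first $t>\tau_i$ at which

$$t=\tau_i+T\quad\text{or}\quad V(\hat\theta(\tau_i),x(t))=V(\hat\theta(\tau_i),x(\tau_i))+A|x(\tau_i)|^2. \tag{3.1}$$

We assume $x_0\neq0$, so the state never vanishes. The parameters consistent with the data form the set

$$\Theta(t)=\Big\{\vartheta\in\Theta:\ x(s)=x_0+\int_0^s\big(f(x,u)+g(x,u)\vartheta\big)\,dr\ \text{ for all }s\le t\Big\}.$$

This is the set of minimizers in $\Theta$ of the least-squares cost of [10].

A *selection rule* keeps the estimate at an event $\tau_i$ if it belongs to $\Theta(\tau_i)$. Otherwise it performs an *update*, replacing the estimate by some element of $\Theta(\tau_i)$. The BaLSI is the *nearest-point rule*: under (A3), it takes the element closest to the old estimate.

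We now describe a different rule for plants satisfying (A2). A *pair* $(p,U)$ consists of a non-empty finite set $U\subset\mathcal P$ and offsets $p:U\to[0,\infty)$. Its *envelope* is

$$W_{p,U}(x)=\min_{Q\in U}\big(h_Q(x)+p(Q)\big)\ \ge\ \ln|x|. \tag{3.2}$$

**Proposition 3.1:** *Let $d=n-1\ge1$, let $J\ge0$ be an integer, and put $\delta=2^{-J}$ and $Z=\sum_{i=0}^J2^{i(d-2)/4}$. There is a procedure that receives non-empty finite subsets $S_0\supseteq S_1\supseteq\cdots$ of $\mathcal P$ and returns offsets $p_j$ on $S_j$ before receiving $S_{j+1}$, such that the envelopes $W_j=W_{p_j,S_j}$ satisfy $W_0(x)\le\ln|x|+C$ and*

$$\sum_{j<r}\ \sup_{x\ne0}\big(W_{j+1}(x)-W_j(x)\big)\le2r\delta+CZ^2\ln|S_0|\quad\text{for all }r. \tag{3.3}$$

Partition $\mathcal P$ into at most $(C/\delta)^{n(n+1)/2}$ cells of diameter at most $\delta$, and fix a representative of each cell. Let $t_0=0$ and let $t_1<t_2<\cdots$ be the update times. At time $t_j$ the *offset rule* acts as follows.

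1. Let $S_j$ be the set of representatives of the cells that meet $P(\Theta(t_j))$. Obtain $p_j$ from Proposition 3.1.
2. Choose $Q_j\in S_j$ minimizing $h_Q(x(t_j))+p_j(Q)$.
3. Take as the estimate any $\vartheta_j\in\Theta(t_j)$ with $P(\vartheta_j)$ in the cell of $Q_j$.

## 4. Statements of Results

The first result settles the case of general Lyapunov functions. Put $\gamma=e^{\sigma T}\sqrt{1+A}$.

**Theorem 4.1:** **(a)** *Under (A1), every selection rule makes at most $l$ updates and has overshoot at most $\gamma^l\chi^{(l+1)/2}$.*

**(b)** *For every $l\ge1$ and $M<\chi^{(l+1)/2}$ there is a control-affine plant with $n=3$ and $m=1$, satisfying (A1) and (A3), for which every causal controller has peak at least $M$.*

Since $\gamma\to1$ as $T,A\to0$, the optimal worst-case overshoot is $\chi^{(l+1)/2}$, and the BaLSI comes arbitrarily close to it.

The second result shows that quadratic Lyapunov functions allow a much smaller overshoot.

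**Theorem 4.2:** *Let $n,l\ge2$ and let (A1), (A2) hold. With $T=1/(2\sigma l)$, $A=1/l$ and a suitable $J$, the overshoot $M$ of the offset rule satisfies*

$$\ln M\le\begin{cases}C\ln l,&n=2,\\ C(\ln l)^3,&n=3,\\ C\,l^{1-\frac2{n-1}}(\ln l)^{\frac2{n-1}},&n\ge4.\end{cases}$$

The third result limits any further improvement.

**Theorem 4.3:** *Let $l\ge2$.*

**(a)** *For every $n\ge4$ there is a plant satisfying (A1) and (A2), with $\Theta$ a simplex, for which every causal controller has peak at least $\exp\big(c\,l^{1-2/(n-1)}\big)$.*

**(b)** *For every $n\ge7$ there is a plant satisfying (A1), (A2) and (A3) for which every causal controller has peak at least $\exp\big(c\,l^{1-2/(n-4)}\big)$.*

**Remarks on Theorems 4.1–4.3:** **(a)** The upper bounds do not depend on $f$, $g$, the size of $\Theta$, or the regularity of $P$. **(b)** In Theorem 4.3(a), $k$ and $P$ are piecewise constant in $\theta$, so (A3) fails. **(c)** The plants in the lower bounds are not analytic, and their derivatives are not bounded uniformly in $l$. Those of Theorem 4.3 have several inputs, some or all of which enter through a saturation.

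## 5. An Example for the Nearest-Point Rule

We begin with a subsystem that is also used in Section 6:

$$\dot x_1=-2\sigma x_1,\qquad\dot x_2=-2\sigma x_2+\eta x_1F, \tag{5.1}$$

where $\eta>0$. For $x_1>0$ define the *clock* $s=-\ln(x_1)/(2\sigma)$ and the *register* $\zeta=x_2/(\eta x_1)$. Then $\dot s=1$ and $\dot\zeta=F$, and we write $\dot b$ for $db/ds$. The function $F(s,\zeta,u,\theta)$ is smooth and vanishes for $s$ outside a compact interval. Every function that vanishes for large $s$ is extended by zero to $x_1\le0$, which preserves smoothness.

For $x_1>0$ we have

$$\tfrac12\tfrac d{dt}(x_1^2+x_2^2)+\sigma(x_1^2+x_2^2)=x_1^2\big(-\sigma+\eta^2(\zeta F-\sigma\zeta^2)\big).$$

Suppose that $\zeta F\le B(1+|\zeta|)$ in closed loop, with $B$ independent of $\eta$ and $\theta$. Then, for small $\eta$,

$$\tfrac d{dt}(x_1^2+x_2^2)\le-2\sigma(x_1^2+x_2^2)\quad\text{everywhere}. \tag{5.2}$$

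We always choose such an $\eta$. Starting from $(x_1,x_2)=(1,0)$ gives $s=t$ and $\zeta(0)=0$.

Now fix $T,A>0$. Let $\Theta=[0,1]^l$ and $F=\sum_j\alpha_j(s)\theta_j$, where $\alpha_j\not\equiv0$ is smooth and supported in $((j-1)T,jT)$. Append $\dot y=u\in\mathbb R^2$ to (5.1). With $\phi=\frac\pi2\sum_j\theta_j$, put

$$R(\theta)=\operatorname{diag}\big(\chi^{\frac12\cos^2\phi},\chi^{\frac12\sin^2\phi}\big),\qquad V=x_1^2+x_2^2+|Ry|^2,$$
$$k=-\sigma y+\frac{\pi}{2T}R^{-1}\begin{pmatrix}0&-1\\1&0\end{pmatrix}Ry.$$

Assumptions (A1)–(A3) hold with $n=4$. The function $V(\hat\theta,x)$ decreases between events whatever the true parameter is, so the events occur at the multiples of $T$.

Take $\theta=(1,\dots,1)$, $\hat\theta(0)=0$ and $y(0)=(Y,0)$. At time $jT$, for $1\le j\le l$, the nearest-point rule changes $\hat\theta_j$ from $0$ to $1$. This swaps the diagonal entries of $R$. In each period, $e^{\sigma t}Ry$ turns through a right angle. Hence in each of the first $l+1$ periods $e^{\sigma t}y$ moves from the short axis of an ellipse to its long axis, and grows by the factor $\sqrt\chi$.

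Letting $Y\to\infty$ shows that the overshoot is at least $\chi^{(l+1)/2}$. For the same plant, Theorem 4.2 gives $\exp(Cl^{1/3}(\ln l)^{2/3})$.

## 6. Proofs of Results

The first claim collects arguments from Section 6 of [10], which apply to any selection rule.

**Claim 1:** *Under (A1), the solution is global and there are $r\le l$ updates. Put $t_{r+1}=\infty$ and let $\vartheta_j$ be the estimate on $[t_j,t_{j+1})$. For finite $t\in[t_j,t_{j+1}]$,*

$$e^{2\sigma t}V(\vartheta_j,x(t))\le\gamma^2e^{2\sigma t_j}V(\vartheta_j,x(t_j)). \tag{6.1}$$

*For $j=r$ the factor $\gamma^2$ may be omitted.*

**Proof of Claim 1:** By (3.1) the state is bounded between consecutive events. We have $\Theta(t)=\Theta\cap(\theta+\mathcal N(t))$, where $\mathcal N(t)$ is the subspace of vectors $\xi$ with $g(x,u)\xi=0$ almost everywhere on $[0,t]$. These subspaces are nested, and $\vartheta_j-\theta\in\mathcal N(t_j)\setminus\mathcal N(t_{j+1})$ whenever update $j+1$ occurs. Hence $r\le l$.

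If there is no update at $\tau_{i+1}$, the trajectory on $[\tau_i,\tau_{i+1}]$ solves the nominal closed loop for the current estimate. By (2.1), $e^{2\sigma t}V$ does not increase there, and $\tau_{i+1}=\tau_i+T$. Thus the events do not accumulate. On an interval that ends with an update, (3.1) shows that $e^{2\sigma t}V$ grows by at most the factor $e^{2\sigma T}(1+A)$. ◁

**Proof of Theorem 4.1:** By Claim 1, each of the $r+1$ intervals multiplies $e^{\sigma t}|x|$ by at most $\gamma\sqrt\chi$, and the last one by at most $\sqrt\chi$. This proves (a).

For (b), we make the controller write a guess of $\theta_j$ into the register before $\theta_j$ affects the state. Let $\Theta=[-1,1]^l$, $H=\frac12\ln\chi$, $\varepsilon\in(0,1)$ and $\psi(z)=Hz^2/(\varepsilon+z^2)$. Divide $(0,\varepsilon)$ into consecutive open intervals

$$I_0,\ I_1^1,I_1^2,I_1^3,\ \dots,\ I_l^1,I_l^2,I_l^3.$$

Choose smooth $[0,1]$-valued functions of $s$ as follows. Each is constant apart from the stated transitions, which take place in compact subintervals.

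- $b_0$ falls from 1 to 0 in $I_0$.
- $b_j$ rises from 0 to 1 in $I_j^1$ and falls to 0 in $I_j^3$.
- $q_j$ falls from 1 to 0 in $I_j^2$.

Let $\beta_j$ be smooth, supported in $I_j^1$, and equal to 1 where $b_j$ rises. Let $a_j=-\dot b_j$ on $I_j^3$ and $a_j=0$ elsewhere. The plant is (5.1) with

$$F=\sum_{j=1}^l(\beta_ju+\dot q_j\theta_j),\qquad\dot x_3=\Big(-\sigma-1-H\dot b_0+\sum_{j=1}^la_j\psi(\zeta)\Big)x_3.$$

Put $z_j=\zeta-q_j\theta_j$ and, for a constant $L>0$,

$$h=Hb_0+\sum_jb_j\psi(z_j),\qquad V=x_1^2+x_2^2+e^{2h}x_3^2,\qquad k=-\frac L\varepsilon\sum_j\beta_jz_j(\varepsilon+z_j^2).$$

Then $0\le h\le H$, so $|x|^2\le V\le\chi|x|^2$, and (A3) holds.

We check that $u=k$ gives $\frac d{dt}\ln(e^h|x_3|)\le-\sigma$ for $x_3\neq0$. On $I_j^2$ the quantities $z_j$ and $h$ are constant. On $I_j^3$ we have $z_j=\zeta$ and $\dot\zeta=0$, so $\dot h=-a_j\psi(\zeta)$. On $I_0$ we have $\dot h=H\dot b_0$. Thus the derivative equals $-\sigma-1$ outside the intervals $I_j^1$.

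On $I_j^1$ we have $\frac d{dt}\psi(z_j)=-2L\beta_j^2\psi(z_j)$, and the derivative equals

$$-\sigma-1+(\dot b_j-2L\beta_j^2b_j)\psi(z_j).$$

On the compact set where $\dot b_j\ge1/H$ we have $b_j>0$ and $\beta_j=1$. The last term is therefore at most 1 when $L$ is large.

Under $u=k$, the product $\zeta F$ is bounded above on $I_j^1$, because $\zeta=z_j+\theta_j$ there. Elsewhere $F$ is bounded. So (5.2) applies, and (A1) holds.

Take any causal controller and $x_0=(1,0,Y)$ with $Y>0$. The value $\zeta_j$ of the register at the end of $I_j^1$ depends only on $\theta_1,\dots,\theta_{j-1}$. Choose successively $\theta_j\in\{-1,1\}$ with $|\zeta_j-\theta_j|\ge1$. On $I_j^3$ the register equals $\zeta_j-\theta_j$ for every input. Consequently

$$\ln\frac{x_3(\varepsilon)}Y\ge H+\frac{lH}{1+\varepsilon}-(\sigma+1)\varepsilon.$$

Taking $\varepsilon$ small and $Y$ large proves (b). ◁

**Proof of Proposition 3.1:** We first show that raising an envelope at one point raises a suitable average of it.

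**Claim 2:** *There are a constant $c_0=c_0(n,\chi)>0$ and a real functional $\Psi$ on envelopes such that $W\le\widetilde W$ implies*

$$0\le\Psi(\widetilde W)-\Psi(W)\le\sup(\widetilde W-W).$$

*If in addition $\sup(\widetilde W-W)\ge\Delta$ with $\Delta\in(0,1]$, then $\Psi(\widetilde W)-\Psi(W)\ge c_0\Delta^{1+d/2}$.*

**Proof of Claim 2:** Let $\iota_a:\mathbb R^d\to\mathbb R^n$ insert the entry 1 in position $a$. Put

$$W^{[a]}(z)=\max_{y\in[-1,1]^d}\big(W(\iota_ay)-\chi|y-z|^2\big),$$

and let $\Psi(W)$ be the mean of $W^{[a]}(z)$ over $a\in\{1,\dots,n\}$ and $z\in[-2,2]^d$. The first assertion is immediate.

The difference $\widetilde W-W$ is continuous and invariant under multiplication of $x$ by non-zero scalars. It therefore attains its supremum at some point $\iota_ay_0$ with $y_0\in[-1,1]^d$. For $|x|\ge1$ we have $|\nabla h_Q|\le\chi$ and $\nabla^2h_Q\le\chi I$. Using the matrix that attains the minimum in $W(\iota_ay_0)$, we obtain $\xi$ with $|\xi|\le\chi$ and

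$$W(\iota_a(y_0+v))\le W(\iota_ay_0)+\xi'v+\tfrac\chi2|v|^2\quad\text{for all }v.$$

For $z=y_0-\xi/(2\chi)+e$ it follows that

$$W(\iota_a(y_0+v))-\chi|y_0+v-z|^2\le W(\iota_ay_0)-\chi|y_0-z|^2+2\chi v'e-\tfrac\chi2|v|^2.$$

The last two terms add up to at most $2\chi|e|^2$. Hence $\widetilde W^{[a]}(z)-W^{[a]}(z)\ge\Delta-2\chi|e|^2$. This is at least $\Delta/2$ on the ball $|e|^2\le\Delta/(4\chi)$, and the corresponding points $z$ lie in $[-2,2]^d$. Integrating over this ball proves the claim. ◁

For $0\le i\le J$ and a given integer $N\ge1$, put

$$\Delta_i=2^{-i},\qquad\kappa_i=\frac{c_0}{4Z}\Delta_i^{(2-d)/4},\qquad N_i=\kappa_i\Delta_i^{d/2}N,\qquad w_i=\frac{2N}{c_0}\sum_{j=i}^J\kappa_j.$$

Then $w_0=N/2$. We set $w_{J+1}=0$.

We next define, by downward induction on $i$, the pairs that tolerate the removal of models. Every pair is *$(J+1)$-good*. A pair $(p,U)$ is *$i$-good* if, for every non-empty $U^*\subseteq U$ with $|U\setminus U^*|\le N_i$, there are offsets $p^*\ge p$ on $U^*$ such that

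$$(p^*,U^*)\text{ is }(i+1)\text{-good}\quad\text{and}\quad W_{p^*,U^*}\le W_{p,U}+\Delta_i. \tag{6.2}$$

If a pair is not good, its envelope can be raised with a small total increase of the offsets.

**Claim 3:** *If $(p,U)$ is not $i$-good, there are offsets $\tilde p\ge p$ on $U$ such that*

$$\Delta_i\le\sup(W_{\tilde p,U}-W_{p,U})\le2\Delta_i, \tag{6.3}$$
$$\sum_{Q\in U}(\tilde p-p)(Q)\le w_i\big(\Psi(W_{\tilde p,U})-\Psi(W_{p,U})\big). \tag{6.4}$$

**Proof of Claim 3:** We use downward induction, the case $i=J+1$ being vacuous. Let $U^*$ be a subset for which (6.2) cannot be achieved, and write $W=W_{p,U}$.

Start from $p^*=p$ on $U^*$. As long as $W_{p^*,U^*}\le W+\Delta_i$, the pair $(p^*,U^*)$ is not $(i+1)$-good, and we raise $p^*$ by the induction hypothesis. By Claim 2, each step raises $\Psi$ by at least a fixed positive amount, so the process stops. At that moment

$$\sup(W_{p^*,U^*}-W)>\Delta_i,\qquad\sum_{U^*}(p^*-p)\le w_{i+1}\big(\Psi(W_{p^*,U^*})-\Psi(W_{p,U^*})\big). \tag{6.5}$$

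Put $\tilde p=p^*$ on $U^*$ and $\tilde p=p+2\Delta_i$ on $U\setminus U^*$. Then

$$W_{\tilde p,U}\ge\min(W_{p^*,U^*},\,W+2\Delta_i),$$

which gives the left inequality in (6.3). By Claim 2, the number $G=\Psi(W_{\tilde p,U})-\Psi(W)$ is at least $c_0\Delta_i^{1+d/2}$.

We now show that the right inequality in (6.3) holds and that $\sum_{U^*}(p^*-p)\le w_{i+1}G$. If no step was made, both statements follow from $p^*=p$. Otherwise, (6.3) for the last step gives

$$W_{p^*,U^*}\le W+\Delta_i+2\Delta_{i+1}=W+2\Delta_i.$$

Therefore $W_{\tilde p,U}=W_{p^*,U^*}$. Both statements follow, using (6.5) and $W_{p,U^*}\ge W$.

Finally,

$$\sum_U(\tilde p-p)\le w_{i+1}G+2\Delta_iN_i\le\big(w_{i+1}+2\kappa_iN/c_0\big)G=w_iG.\qquad◁$$

**Claim 4:** *If $|U|=N$, there is a 0-good pair $(p,U)$ with $W_{p,U}(x)\le\ln|x|+\frac32\ln\chi$.*

**Proof of Claim 4:** Start from $p=0$ and apply Claim 3 with $i=0$ as long as the pair is not 0-good. At any stage let $R=\sup(W_{p,U}-W_{0,U})$. By (6.4) and Claim 2, $\sum_Up\le w_0R=NR/2$. Some matrix therefore has offset at most $R/2$.

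Since $\ln|x|\le h_Q(x)\le\ln|x|+\frac12\ln\chi$ for all $Q\in\mathcal P$, we get $R\le R/2+\frac12\ln\chi$. Thus $R\le\ln\chi$ at every stage. Each step raises $\Psi$ by at least $c_0$, so the process stops, and the last pair has the required properties. ◁

We can now describe the procedure. It maintains pairs $(p^i,U^i)$ for $0\le i\le J+1$, with envelopes $W^0\le\dots\le W^{J+1}$. The pair at level $i$ is $i$-good, every $U^i$ contains the current set, and $U^{J+1}$ equals it. The output is $p^{J+1}$.

To *rebuild above level $i$* with a set $S\subseteq U^i$ satisfying $|U^i\setminus S|\le N_i$, apply (6.2) with $U^*=S$ successively at the levels $i,\dots,J$. This replaces all pairs above level $i$ and gives $W^i\le W^{J+1}\le W^i+2\Delta_i$.

To *restart* with a set $S$, put $N=|S|$, take $(p^0,S)$ from Claim 4, and rebuild above level 0. This gives $W^{J+1}\le\ln|x|+C$. The value of $N$ is kept until the next restart.

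The procedure begins by restarting with $S_0$. On receiving $S_{j+1}$, it rebuilds above the largest level $i\le J$ for which $|U^i\setminus S_{j+1}|\le N_i$. If there is no such level, it restarts. Call $\sup(W_{j+1}-W_j)$ the cost of the step. There are three cases.

- If $i=J$, the cost is at most $2\delta$.
- If $i<J$, the cost is at most $2\Delta_i=4\Delta_{i+1}$. We charge it to level $i+1$.
- A restart costs at most $C$, by (3.2). We charge it to level 0.

Whenever level $i$ is charged, the set $U^i$ loses more than $N_i\ge\kappa_i\Delta_i^{d/2}|U^i|$ elements. This set never grows and is never empty. Hence level $i$ is charged at most $\kappa_i^{-1}\Delta_i^{-d/2}\ln|S_0|$ times. The total charge is at most

$$C\ln|S_0|\sum_{i=0}^J\frac{\Delta_i^{1-d/2}}{\kappa_i}=\frac{4C}{c_0}Z^2\ln|S_0|,$$

which proves (3.3). ◁

**Proof of Theorem 4.2:** The choice of $T$ and $A$ gives $\ln\gamma\le1/l$. Since $P(\vartheta_j)$ and $Q_j$ lie in one cell, $|h_{P(\vartheta_j)}-h_{Q_j}|\le\delta/2$. By (6.1) and the choice of $Q_j$, for $t\in[t_j,t_{j+1}]$,

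$$W_j(x(t))+\sigma t\le h_{Q_j}(x(t))+p_j(Q_j)+\sigma t\le W_j(x(t_j))+\sigma t_j+\delta+\ln\gamma.$$

There are at most $l$ updates, and $\ln|S_0|\le C\ln(2/\delta)$. Chaining these inequalities and using (3.2) and Proposition 3.1, we obtain

$$\ln M\le C\big(l\delta+Z^2\ln(2/\delta)\big).$$

For $d=1$ we have $Z\le C$, and for $d=2$ we have $Z=J+1$. In both cases choose $\delta$ within a factor 2 of $1/l$. For $d\ge3$ we have $Z^2\le C\delta^{1-d/2}$, and we choose $\delta$ within a factor 2 of $(l^{-1}\ln l)^{2/d}$. ◁

**Proof of Theorem 4.3:** Both plants contain a state $y\in\mathbb R^{d+1}$ whose direction $\omega=y/|y|$ is steered at bounded speed. We use the following notation.

- $\Pi=I-\omega\omega'$ and $\operatorname{sat}(u)=u/\sqrt{1+|u|^2}$.
- $\varrho(y)\ge0$ is smooth, equal to 0 for $|y|\le\frac12$ and to $|y|$ for $|y|\ge1$.
- $D$ is the diagonal matrix with entries $1,1+\lambda,\dots,\chi$, where $\lambda=(\chi-1)/d$.
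- For $O\in SO(d+1)$, $P_O=ODO'$, and $E(O)$ is the set of columns of $O$ and their negatives.

For Haar-distributed $O$, a fixed unit vector $a$ and $r>0$,

$$\Pr\big(\operatorname{dist}(a,E(O))\le r\big)\le Cr^d. \tag{6.6}$$

Given $\rho\in(0,1)$, put

$$\mu=\frac{\lambda\rho}{9\chi},\qquad\xi=\Pi P_O\omega,\qquad v_O(\omega)=-\frac{\xi}{2\sqrt{|\xi|^2+(3\chi\mu)^2}}.$$

Since $|v_O|\le\frac12$, there is a feedback $u_O(y)$, smooth in $(O,y)$ and zero near $y=0$, with $\operatorname{sat}(u_O)=v_O$ for $|y|\ge\frac12$.

**Claim 5:** *We have $\omega'P_O(\Pi v_O+\mu b\,\omega)\le0$ if $b\le0$. The same holds if $b\le1$ and $\operatorname{dist}(\omega,E(O))\ge\rho$.*

**Proof of Claim 5:** The expression equals $\xi'v_O+\mu b\,\omega'P_O\omega$, and $\xi'v_O\le0$. This proves the first statement.

For the second, write $\xi=(P_O-\bar\lambda I)\omega$ with $\bar\lambda=\omega'P_O\omega$. Let $e$ be a unit eigenvector for an eigenvalue nearest to $\bar\lambda$. The other eigenvalues are at distance at least $\lambda/2$ from $\bar\lambda$. Therefore

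$$|\xi|^2\ge\tfrac{\lambda^2}4\big(1-(e'\omega)^2\big)\ge\tfrac{\lambda^2}4\big(1-|e'\omega|\big)\ge\tfrac{\lambda^2\rho^2}8\ge(3\chi\mu)^2.$$

It follows that $\xi'v_O\le-|\xi|/3\le-\chi\mu$, while $\mu b\,\omega'P_O\omega\le\chi\mu$. ◁

*Proof of (a).* Take $x=y$, $d=n-1$ and $\rho=c\,l^{-1/d}$ with $c$ small. By (6.6) we can choose $O_1,\dots,O_l$ one after another so that the sets $E(O_i)$ are at mutual distance at least $6\rho$.

Let $B_i$ be the closed $2\rho$-neighborhood of $E(O_i)$ in the sphere. Let $\phi_i$ be smooth, $[0,1]$-valued, supported in $B_i$, and equal to 1 within distance $\rho$ of $E(O_i)$. With $\Lambda=2\sigma/\mu$ and $\Theta=\{\theta:\theta_i\ge0,\ \sum_i\theta_i=1\}$, consider

$$\dot y=-\sigma y+\Lambda\varrho(y)\Big(\Pi\operatorname{sat}(u)+\mu\Big(1-l\sum_i\theta_i\phi_i(\omega)\Big)\omega\Big).$$

For each $\theta$, take the first index $i$ with $\theta_i\ge1/l$, and put $P(\theta)=P_{O_i}$ and $k=u_{O_i}$. Claim 5 gives (A1) and (A2).

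Fix a causal controller and an initial state with $|y_0|=2$. Let $y^i$ be the trajectory when $\theta$ is the $i$-th vertex of $\Theta$, and let $T_i$ be the first time its direction lies in $B_i$. Up to that time $|y^i(t)|=2e^{\sigma t}$. If some $T_i$ is infinite, so is the peak. Otherwise choose $i$ with $T_i$ maximal.

For $j\neq i$, let $T^*$ be the first time the direction of $y^j$ lies in $B_i\cup B_j$. By causality, $y^i=y^j$ on $[0,T^*]$. If $T^*<T_j$, then $T_i=T^*<T_j$, contrary to the choice of $i$. So $T^*=T_j$, and the direction of $y^i$ lies in $B_j$ at time $T_j\le T_i$.

Thus the direction of $y^i$ visits all $l$ sets by time $T_i$. These sets are at least $2\rho$ apart, and $|\dot\omega|\le\Lambda$. Hence $T_i\ge2\rho(l-1)/\Lambda$, and

$$\ln\frac{|y^i(T_i)|}{|y_0|}=\sigma T_i\ge\mu\rho(l-1)\ge c\,l^{1-2/d}.$$

*Proof of (b).* Take $x=(x_1,x_2,y)$, $d=n-3$ and $\rho=c\,l^{-1/(d-1)}$ with $c$ small. Let $a_1,\dots,a_K$ be a $\rho/2$-net of the unit sphere, and let $\Theta=[1,K]^l$. A *word* is a sequence $\nu=(\nu_1,\dots,\nu_j)$ of integers in $[1,K]$, of length $j\le l$.

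**Claim 6:** *There is a smooth map $O:\Theta\to SO(d+1)$ with the following property. If $\nu$ is a word of length $j\ge1$ and $|\theta_i-\nu_i|\le\frac14$ for all $i\le j$, then $\operatorname{dist}(a_{\nu_j},E(O(\theta)))>3\rho$.*

**Proof of Claim 6:** Let $\mathcal U_\nu$ be the open set of all $O$ with $\operatorname{dist}(a_{\nu_i},E(O))>3\rho$ for every $i\le j$. We first show that it has a path component of Haar measure greater than $\frac12$.

Take independent Haar-distributed matrices $O$ and $\widetilde O$. Write $O^{-1}\widetilde O=\exp X$, where $X$ is skew-symmetric, $|X|\le\pi$, and $X$ is a measurable function of $O^{-1}\widetilde O$. Then $X$ is independent of $O$. So every point of the path $O\exp(tX)$, $t\in[0,1]$, is Haar-distributed, and its columns move at speed at most $\pi$.

Apply (6.6) with $r=4\rho$ at $\lceil\pi/\rho\rceil+1$ equally spaced times. The path leaves $\mathcal U_\nu$ with probability at most $Cl\rho^{d-1}$, which is less than $\frac12$ by the choice of $\rho$. By Fubini's theorem, some $O$ is joined within $\mathcal U_\nu$ to a set of measure greater than $\frac12$. Denote its path component by $\mathcal C_\nu$.

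If $\nu b$ extends $\nu$ by one letter $b$, then $\mathcal C_{\nu b}$ and $\mathcal C_\nu$ intersect, because both have measure greater than $\frac12$. Hence $\mathcal C_{\nu b}\subseteq\mathcal C_\nu$.

We now define continuous maps $O_\nu:[1,K]^{l-j}\to\mathcal C_\nu$ by downward induction on the length $j$. For $j=l$ choose any point of $\mathcal C_\nu$. For $j<l$ put $O_\nu(t,\cdot)=O_{\nu b}$ when $|t-b|\le\frac14$. Any two continuous maps from a cube to the path-connected set $\mathcal C_\nu$ are homotopic, so the definition extends continuously to the remaining values of $t$.

The map for the empty word has the stated property. That property consists of finitely many strict inequalities on compact sets, so a sufficiently close smooth approximation retains it. ◁

Divide $(0,\varepsilon)$ into consecutive open intervals $I_1^1,I_1^2,\dots,I_l^1,I_l^2$. Choose smooth functions as follows.

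- $q_j(s)$ rises from 0 to 1 in a compact subinterval of $I_j^1$.
- $\alpha_j(s)$ is supported in $I_j^2$, with $\int\alpha_j^2\,ds=\rho/2$.
- $\phi_b(\omega)\in[0,1]$ equals 1 within distance $\rho$ of $a_b$ and vanishes beyond distance $2\rho$.
- $\varphi_\nu(\zeta)$ equals 1 at $\zeta_\nu=\sum_{i\le j}\nu_i(K+1)^{-i}$. For words of equal length these points are distinct, and we take the supports disjoint.

For each word $\nu$ of length $j\ge1$ put $\beta_\nu=\alpha_j(s)\varphi_\nu(\zeta)$. At most one $\beta_\nu$ is non-zero at any point. The plant has inputs $u\in\mathbb R^{d+1}$ and $w\in\mathbb R^l$. It consists of (5.1) with $F=\sum_j(K+1)^{-j}\dot q_j\theta_j$, and

$$\dot y=-\sigma y+\varrho(y)\sum_\nu\Big(\beta_\nu^2\big(\Pi\operatorname{sat}(u)+\mu\phi_{\nu_j}(\omega)\omega\big)+\beta_\nu\sum_{i\le j}w_i(\theta_i-\nu_i)\,\omega\Big),$$

where $j$ denotes the length of $\nu$. The nominal design is

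$$V=x_1^2+x_2^2+y'P_{O(\theta)}y,\qquad u=u_{O(\theta)}(y),\qquad w_i=-16\mu\sum_{\nu:\,j\ge i}\beta_\nu(\theta_i-\nu_i).$$

Where $\beta_\nu\ne0$ and $\varrho\ne0$, this feedback turns the sum over $\nu$ into $\beta_\nu^2(\Pi v_{O(\theta)}+\mu b\,\omega)$, with

$$b=\phi_{\nu_j}(\omega)-16\sum_{i\le j}(\theta_i-\nu_i)^2\le1.$$

If $b>0$, then $|\omega-a_{\nu_j}|\le2\rho$ and $|\theta_i-\nu_i|\le\frac14$ for all $i\le j$. In that case Claim 6 gives $\operatorname{dist}(\omega,E(O(\theta)))>\rho$. Claim 5 and (5.2) now yield (2.1), so (A1)–(A3) hold.

Fix a causal controller and $x_0=(1,0,y_0)$ with $|y_0|>e^{\sigma\varepsilon}$. The direction $\omega$ at the start of $I_j^1$ depends only on $\theta_1,\dots,\theta_{j-1}$. Choose successively integers $\theta_j=\nu_j$ such that $a_{\nu_j}$ is within $\rho/2$ of that direction.

On $I_j^1$ the direction is constant, and the register moves to $\zeta_\nu$ for $\nu=(\nu_1,\dots,\nu_j)$. On $I_j^2$ we therefore have $\beta_\nu=\alpha_j$, and the terms containing $w$ vanish. The direction moves by at most $\rho/2$, so $\phi_{\nu_j}(\omega)=1$ throughout $I_j^2$. Consequently

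$$\ln\frac{|y(\varepsilon)|}{|y_0|}=\frac{l\mu\rho}2-\sigma\varepsilon.$$

Here $l\mu\rho\ge c\,l^{1-2/(d-1)}$ and $d-1=n-4$. Taking $\varepsilon$ small and $|y_0|$ large completes the proof. ◁

## 7. Concluding Remarks

For general Lyapunov functions, each unknown parameter costs exactly one additional factor $\sqrt\chi$ in the worst case, and every choice among the consistent parameters is equally good. For quadratic Lyapunov functions the choice matters, and the growth of the overshoot depends on the state dimension. Three questions remain open:

(i) the exact exponent under (A2) and (A3), where Theorems 4.2 and 4.3(b) leave a gap;

(ii) whether the logarithmic factors in Theorem 4.2 are necessary, in particular for $n=2,3$;

(iii) the computation of the offsets, since Proposition 3.1 proves their existence but gives no efficient algorithm.

The upper bounds also rely on exact measurements and an exact model, as do those of [10].
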